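# Learning Curves of Preference Robust Shortfall Risk When the Questions Are Drawn at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference robust risk measure evaluates a position by the worst risk measure consistent with the decision maker's answers. We ask how fast this worst case approaches the true risk when the questions are random. Exact certainty equivalents are elicited for $K$ losses with values in $[0,1]$, drawn independently from a finite pool. We measure the expected overestimate on one more draw, in the worst case over all pools. For convex utility-based shortfall risk measures it is of order $1/\ln K$. One further answer, stating that a larger loss is tolerable when its probability is small enough, improves the order to $(\ln K)/K$. If the risk measure is only known to be law invariant and convex, or even coherent, the overestimate does not tend to zero, and a linear bound on tail sensitivity only reduces it to order $1/\ln^2K$. The upper bounds hold for every decision maker in the respective class. The matching lower bounds hold for every decision maker who uses a coherent expectile other than the mean and who satisfies the tail bound, when there is one, strictly.

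**Key words.** Utility-based shortfall risk measure, preference robust optimization, certainty equivalent, learning curve, leave-one-out bound, increasing convex order.

## 1 Introduction

The utility-based shortfall risk measure (SR) of Föllmer and Schied [9] assigns to a random loss $X$ the number
$$\mathrm{SR}_l(X):=\inf\{t:\mathbb E[l(X-t)]\le 0\},\tag{1.1}$$
where $l$ is a convex non-decreasing loss function with $l(0)=0$. The function $l$ is rarely known. Following Armbruster and Delage [2] and Delage and Li [8], one may ask the decision maker for the certainty equivalents of some losses $X_1,\dots,X_K$ and guard against every risk measure that agrees with the answers. If her true risk measure $\bar\rho$ is known to lie in a class $\mathcal C$, this gives
$$\varrho_K(X):=\sup\{\rho(X):\rho\in\mathcal C,\ \rho(X_k)=\bar\rho(X_k),\ k=1,\dots,K\}.\tag{1.2}$$

Delage, Guo and Xu [7] developed this model for the class of convex SRs, where it is called preference robust SR (PRSR). They also showed how to add a bound on the sensitivity to large losses. In their experiments, an investor who uses an expectile evaluates up to 20 payoffs drawn at random from market data. Knowing that the risk measure is coherent appeared to be more useful than knowing that it is an SR, and the tail bound made almost no difference.

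These experiments raise a question that, to our knowledge, has not been studied. *How fast does $\varrho_K$ approach $\bar\rho$ under random questions, and which hypothesis on the risk measure determines the speed?* The question matters whenever the answers concern positions that the decision maker happens to meet, since the analyst then controls neither their number of outcomes nor their probabilities.

Work on elicitation for preference robust models has concentrated on designing the questions, most recently in Zhang, Delage and Xu [15]. Random questions are treated by Chambers, Echenique and Lambert [6], who obtain consistency and rates for a point estimate of a preference, and by Basu and Echenique [3], who study the learnability of models of choice under uncertainty. For (1.2) it is not enough that a fitted model predicts well. Every risk measure that fits the answers has to be controlled on the new position.

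In this paper, we determine the order of the expected overestimate for losses in $[0,1]$ and exact answers, uniformly over the distribution of the questions. The upper bounds hold for every $\bar\rho\in\mathcal C$. The lower bounds hold for an expectile investor who is not risk neutral and satisfies any tail bound strictly. In this uniform sense the ranking seen in [7] is reversed. Coherence alone gives no convergence, whereas the shortfall hypothesis gives the rate $1/\ln K$. A tail bound turns this into $(\ln K)/K$, which is within a logarithm of the rate for the one-parameter family of expectiles.

We start from the classical leave-one-out argument [13, 5]. It leads to a one-sided form of the star number of Hanneke and Yang [12], whose scale-sensitive version is due to Foster et al. [11]. The work lies in computing this quantity. In particular, we prove that among $e^{13m}$ random variables in $[-1,1]$, one is dominated in increasing convex order by a mixture of the others after a shift of $4/m$. We also show that positive measures and convex functions can imitate signed ones at a bounded cost.

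Section 2 sets up the model and states the main theorem. Sections 3 and 4 treat PRSR without and with tail information. Section 5 treats the law invariant and coherent models, and Section 6 concludes.

## 2 Learning curves of preference robust risk measures

All random variables are bounded and defined on a standard atomless probability space. They represent losses, so $X$ corresponds to $-Z$ in [7]. A *risk measure* is a monotone, convex, law invariant functional with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$.

Let $\mathcal L$ be the set of convex non-decreasing $l:\mathbb R\to\mathbb R$ with $l(0)=0$ that are strictly increasing on $[z_0,\infty)$ for some $z_0<0$. For $l\in\mathcal L$, the number $\mathrm{SR}_l(X)$ is the unique root of $\mathbb E[l(X-t)]=0$ [7, Lemma 2.3]. Hence
$$\mathrm{SR}_l(X)>t\iff\mathbb E[l(X-t)]>0.\tag{2.3}$$
The coherent SRs are the expectiles, given by $l_\beta(z):=\max(\beta z,z)$ with $\beta\ge1$; see [7, Section 3]. The investor in the experiments of [7] has $\beta=3/2$.

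**Definition 2.1** *Let $\mathcal R_L$ be the class of all risk measures and $\mathcal R_{CL}$ the class of coherent ones. Let $\mathcal R:=\{\mathrm{SR}_l:l\in\mathcal L\}$ and $\mathcal R_{coh}:=\mathcal R\cap\mathcal R_{CL}$. For $\kappa>1$, let $\mathcal B_\kappa$ be the class of risk measures such that*
$$\rho(M\mathbb 1_A)\le1\quad\text{whenever } M\ge1\text{ and }P(A)=\varepsilon_\kappa(M):=\frac1{1+\kappa(M-1)}.$$

The class $\mathcal B_\kappa$ is the set $\mathcal R_{bnd}(\varepsilon_\kappa)$ of [7]. We have $\mathrm{SR}_{l_\beta}(\mathbb 1_A)=\phi_\beta(P(A))$, where
$$\phi_\beta(u):=\frac{\beta u}{1+(\beta-1)u}.$$
Since $\phi_\kappa(\varepsilon_\kappa(M))=1/M$, the expectile $\mathrm{SR}_{l_\beta}$ lies in $\mathcal B_\kappa$ if and only if $\beta\le\kappa$.

**Definition 2.2** *A pool is a finitely supported probability distribution $D$ on the set of losses with values in $[0,1]$. For $\bar\rho\in\mathcal C$, the learning curve is*
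$$\Delta_K:=\sup_D\ \mathbf E\big[\varrho_K(X_{K+1})-\bar\rho(X_{K+1})\big],\tag{2.4}$$
*where $\mathbf E$ averages over independent draws $X_1,\dots,X_{K+1}$ from $D$.*

Pools may be arbitrarily large. Their finiteness only serves to avoid questions of measurability. The curve also bounds the cost of robust decisions. If $\hat X$ minimizes $\varrho_K$ over a feasible set on which $X^*$ minimizes $\bar\rho$, then $\bar\rho(\hat X)\le\varrho_K(\hat X)\le\varrho_K(X^*)$. So the expected suboptimality is at most $\Delta_K$ when $X^*$ is a fresh draw from the pool.

**Theorem 2.1** *Let $1<\beta<\kappa$ and $\bar\rho=\mathrm{SR}_{l_\beta}$. For large $K$, and up to positive factors depending only on $\beta$ and $\kappa$, the learning curve is as follows.*

| Class $\mathcal C$ | Order of $\Delta_K$ |
|---|---|
| $\mathcal R_L$ or $\mathcal R_{CL}$ | $1$ |
| $\mathcal R$ | $1/\ln K$ |
| $\mathcal R_L\cap\mathcal B_\kappa$ or $\mathcal R_{CL}\cap\mathcal B_\kappa$ | $1/\ln^2K$ |
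| $\mathcal R\cap\mathcal B_\kappa$ | $(\ln K)/K$ |
| $\mathcal R_{coh}$ | $1/K$ |

*Each upper bound holds for every $\bar\rho\in\mathcal C$, with a constant depending only on $\kappa$.*

The theorem collects Theorems 3.1, 4.1 and 4.2 and Propositions 5.1–5.3. To prove these we remove the randomness. For a list $X_1,\dots,X_n$ of losses in $[0,1]$, put
$$\mathrm{gap}_k:=\sup\{\rho(X_k):\rho\in\mathcal C,\ \rho(X_j)=\bar\rho(X_j)\ \forall j\ne k\}-\bar\rho(X_k)\in[0,1].\tag{2.5}$$
Gaps do not change when a constant is added to a member of the list. Let $S_n$ be the supremum of $\sum_k\mathrm{gap}_k$ over lists of length $n$. Let $N(\eta)$ be the supremum of the lengths of lists all of whose gaps exceed $\eta$. The next two lemmas are routine and are proved in Appendix A.

**Lemma 2.1** *The sequence $S_n$ is non-decreasing, and*
$$\frac{S_{K+1}}{e(K+1)}\le\Delta_K\le\frac{S_{K+1}}{K+1}.\tag{2.6}$$
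*Moreover, for every $\eta>0$,*
$$S_n\le\int_0^1\min\{n,N(t)\}\,dt\le n\eta+N(\eta).\tag{2.7}$$

**Lemma 2.2** *(i) For $n\ge2$ and $m=\lceil8\ln n\rceil$, there are words $\sigma_1,\dots,\sigma_n\in\{0,1\}^m$, any two of which differ in at least $m/4$ places.*

*(ii) Let $T$ be a measure on $(0,1/2]$ of mass at most $1/(1+\beta)$. There is a random variable $Y_T$ in $[-1/2,1/2]$, whose law agrees with $T$ on $(0,1/2]$, such that*
$$\mathbb E[l(Y_T)]=\int(l(z)-\beta z)\,dT(z)\tag{2.8}$$
*for every $l\in\mathcal L$ with $l(z)=z$ on $(-\infty,0]$. In particular, $\mathrm{SR}_{l_\beta}(Y_T)=0$.*

## 3 Learning curve of PRSR without tail information

In this section $\mathcal C=\mathcal R$. A loss function that accepts several random variables also accepts every mixture of their laws. We therefore look for a member of the list that is nearly dominated by a mixture of the others, and we begin with a finite dimensional statement.

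**Lemma 3.1** *Let $v_1,\dots,v_n\in\mathbb R_+^d$ and let $R_1,\dots,R_d$ be positive integers. If $n\ge(2d+1)\prod_i(60R_i)$, then there are an index $k$ and a convex combination $v$ of $\{v_j\}_{j\ne k}$ such that*
$$v(i)\ge\Big(1-\frac1{5R_i}\Big)v_k(i),\qquad i=1,\dots,d.$$

**Proof.** For $r\ge0$, let $G_r:=\{i:2^{r-1}<R_i\le2^r\}$ and $\theta_r:=2^{-r}/10$. We process the non-empty groups $G_r$ in decreasing order of $r$, shrinking an index set $C$ that starts as $\{1,\dots,n\}$.

At stage $r$, let $G'\subseteq G_r$ consist of the coordinates in which some $v_j$, $j\in C$, is positive, and let $d':=|G'|$. As in Nash bargaining, let $u_r$ maximize $\sum_{i\in G'}\ln u(i)$ over $\mathrm{conv}\{v_j:j\in C\}$. By Carathéodory's theorem we may take $u_r$ to be a combination of at most $2|G_r|$ of these vectors. The first order condition gives
$$\sum_{i\in G'}\frac{v_j(i)}{u_r(i)}\le d',\qquad j\in C.$$
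Label $j$ by the integers $\lfloor v_j(i)/(\theta_ru_r(i))\rfloor$, $i\in G'$. Their sum is at most $d'/\theta_r$, so the number of labels is at most
$$\binom{d'+d'/\theta_r}{d'}\le\big(e(1+10\cdot2^r)\big)^{d'}\le\prod_{i\in G_r}(60R_i).$$
Replace $C$ by its largest subset with a common label. Any $j,k$ in the new set satisfy
$$v_j(i)\ge v_k(i)-\theta_ru_r(i),\qquad i\in G_r.\tag{3.9}$$

The final set has at least $2d+1$ elements. Choose in it an index $k$ that is used by no $u_r$, and another index $j_0$. Put
$$v:=\sum_r\theta_ru_r+\Big(1-\sum_r\theta_r\Big)v_{j_0},$$
with sums over the non-empty groups. Fix $i\in G_r$ and let $\Theta:=\sum_{r'\ge r}\theta_{r'}\le1/(5R_i)$. The vector $v_{j_0}$ and the vectors $u_{r'}$ with $r'<r$ have total weight $1-\Theta$, and they are combinations of vectors satisfying (3.9). Therefore
$$v(i)\ge\theta_ru_r(i)+(1-\Theta)\big(v_k(i)-\theta_ru_r(i)\big)\ge(1-\Theta)v_k(i).\qquad∎$$

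**Proposition 3.1 (Domination by a mixture)** *Let $m$ be a positive integer and let $Y_1,\dots,Y_n$ take values in $[-1,1]$, where $n\ge e^{13m}$. Then there are an index $k$ and weights $\lambda_j\ge0$, $j\ne k$, summing to one, such that for every convex non-decreasing $l$,*
$$\mathbb E[l(Y_k-4/m)]\le\sum_{j\ne k}\lambda_j\mathbb E[l(Y_j)].\tag{3.10}$$

**Proof.** Let $h:=2/m$ and $x_i:=-1+ih$ for $i=0,\dots,m$. Let $\pi_j(x):=\mathbb E[(Y_j-x)^+]$ and $a_j(i):=\pi_j(x_i)$. We proceed in three steps.

*Step 1: a common shape.* For $0\le i<m$, put $r_j(i):=a_j(i)/(a_j(i)-a_j(i+1))$ if $a_j(i)>0$, and $r_j(i):=1$ otherwise. Then $r_j(i)\ge1$, $r_j(m-1)=1$ and
$$a_j(i+1)=\big(1-1/r_j(i)\big)a_j(i).\tag{3.11}$$
Convexity of $\pi_j$ gives $r_j(i+1)\ge r_j(i)-1$. Thus $i\mapsto i+\lfloor r_j(i)\rfloor$ is a non-decreasing sequence in $\{1,\dots,m\}$, and there are at most $4^m$ such sequences. We keep at least $n/4^m$ indices $j$ for which the numbers $R_i:=\lfloor r_j(i)\rfloor$ do not depend on $j$.

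*Step 2: blocks.* The sequence $\tau_i:=2i+R_i$ is strictly increasing and lies in $[1,2m]$. We divide $\{0,\dots,m-1\}$ into consecutive blocks. The block with first element $b$ is $\{i\ge b:\tau_i-\tau_b<R_b/4\}$. For every block but the last, $R_b$ is at most four times the increase of $\tau$ up to the start of the next block. Hence $\sum_bR_b\le9m$.

Let $i$ lie in the block of $b$, and write $R:=R_b$ and $q:=i-b$. Then $q<R/4$ and $R_i<5R/4$. Also $R_s\ge R-(s-b)\ge2$ for $b\le s<i$. Put $c_i:=\prod_{s=b}^{i-1}(1-1/R_s)$. Since $R_s\le r_j(s)<R_s+1$, equation (3.11) gives
$$c_ia_j(b)\le a_j(i)\le c_ia_j(b)\prod_{s=b}^{i-1}\frac{R_s^2}{R_s^2-1}.$$
The last product is at most
$$\prod_{t=R-q+1}^{R}\frac{t^2}{t^2-1}=1+\frac q{(R-q)(R+1)}\le1+\frac1{3(R+1)}.$$
Moreover $r_j(i)<\frac54(R+1)$, and
$$\Big(1-\frac4{5(R+1)}\Big)\Big(1+\frac1{3(R+1)}\Big)\le1-\frac7{15(R+1)}\le1-\frac1{5R}.$$
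Using (3.11) once more, we obtain for every retained $j$
$$a_j(i+1)\le\Big(1-\frac1{5R_b}\Big)c_ia_j(b),\qquad c_ia_j(b)\le a_j(i).\tag{3.12}$$

*Step 3: domination.* We apply Lemma 3.1 to the vectors $(a_j(b))_b$, indexed by the $d\le m$ blocks. This is allowed because
$$(2d+1)\prod_b(60R_b)\le(3\cdot60\cdot2^9)^m\le e^{13m}/4^m.$$
Together with (3.12), the lemma yields $k$ and $\lambda$ such that $a_k(i+1)\le\sum_j\lambda_ja_j(i)$ for $0\le i<m$. By monotonicity,
$$\pi_k(x+2h)\le\sum_{j\ne k}\lambda_j\pi_j(x)$$
for $x\in[x_i-h,x_i]$ and each such $i$. To the right of these intervals the left side vanishes. To their left the right side has slope $-1$, while the left side has slope at least $-1$. So the inequality holds for all $x$. On a bounded interval, every convex non-decreasing function is a constant plus a positive mixture of the functions $(\cdot-x)^+$, and (3.10) follows. ∎

**Theorem 3.1** *Let $\mathcal C=\mathcal R$. There are absolute constants $C,c>0$ with the following properties.*

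*(i) For every $\bar\rho\in\mathcal R$ and $K\ge2$, $\Delta_K\le C/\ln K$.*

*(ii) If $\bar\rho=\mathrm{SR}_{l_\beta}$ with $\beta>1$, then $\Delta_K\ge c/\ln K$ for all $K\ge K_0(\beta)$.*

**Proof.** Part (i). Given a list of length at least $e^{13m}$, apply Proposition 3.1 to $Y_j:=X_j-\bar\rho(X_j)$. If $\mathrm{SR}_l$ agrees with $\bar\rho$ on every $X_j$ with $j\ne k$, the right side of (3.10) is zero. By (2.3), $\mathrm{gap}_k\le4/m$. Hence $N(4/m)<e^{13m}$. For large $n$, take $m=\lfloor(\ln n)/26\rfloor$. Then (2.7) gives $S_n/n\le4/m+n^{-1/2}$, and (2.6) completes the proof.

Part (ii). Each loss will carry a code word in its tail, together with one still rarer outcome. The rare outcomes allow a competing loss function to match all the other answers exactly.

Let $n$ be large and take $m$ and $\sigma_j$ from Lemma 2.2(i). The sets $A_j:=\{2i-\sigma_j(i):1\le i\le m\}$ have $m$ elements each, and $|A_j\cap A_k|\le3m/4$ for $j\ne k$. Choose points
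$$1/8=z_0<z_1<\dots<z_{2m+n}\le1/2$$
with $z_i-z_{i-1}=1/(16m)$ for $i\le2m$. Put $p_0:=1/(2+2\beta)$ and $\gamma:=(\beta-1)p_0/8$. With $\delta_z$ denoting a unit mass at $z$ and $\omega>0$ small, define
$$T_j:=p_0\delta_{1/8}+\sum_{i\in A_j\cup\{2m+j\}}\omega^i\delta_{z_i},\qquad\psi_i(z):=\omega^{-i}\,\frac{(z-z_{i-1})^+}{z_i-z_{i-1}}.$$
Let $Y_j:=Y_{T_j}$, so that $\bar\rho(Y_j)=0$. As $\omega\to0$,
$$\int\psi_i\,dT_j\to\mathbb 1\{i\in A_j\cup\{2m+j\}\},\qquad(\beta-1)\int z\,dT_j\to\gamma.$$

For each $k$, consider
$$l_k(z):=z+\frac{8\gamma}{7m}\sum_{i\in A_k}\psi_i(z)+\sum_{j\ne k}s_{kj}\psi_{2m+j}(z).$$
By (2.8), the conditions $\mathbb E[l_k(Y_j)]=0$, $j\ne k$, form a linear system in $(s_{kj})_{j\ne k}$. Its matrix tends to the identity, and its $j$-th right-hand side tends to
$$\gamma\Big(1-\frac{8|A_j\cap A_k|}{7m}\Big)\ge\frac\gamma7.$$
For small $\omega$ it therefore has a positive solution, and then $l_k\in\mathcal L$.

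Let $\eta:=1/(256m)$. Then $\omega^i\psi_i(z_i-\eta)=15/16$ for $i\le2m$. Also $\mathbb E[Y_k]\to-\gamma$ by (2.8). Consequently
$$\mathbb E[l_k(Y_k-\eta)]\ge\mathbb E[Y_k]-\eta+\frac{15\gamma}{14}\ \longrightarrow\ \frac\gamma{14}-\eta.$$
The limit is positive for large $n$. So for small $\omega$ every gap exceeds $\eta$, and $S_n\ge n/(256\lceil8\ln n\rceil)$. Apply (2.6). ∎

**Remark 3.1** Part (i) uses each answer only as an upper bound on the risk. It therefore holds for interval answers as well, when the overestimate is measured from the upper end of the decision maker's interval for the new loss. By part (ii), the lower ends cannot improve the uniform rate even when the intervals are single points.

## 4 Learning curve of PRSR with tail information

The loss functions $l_k$ just constructed are extremely steep. We now show that one question suffices to exclude them. For $0<p\le1/3$, let
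$$\mathcal R_p:=\{\rho\in\mathcal R:\rho(3\cdot\mathbb 1_A)\le1\text{ when }P(A)=p\}.$$
Every $\mathrm{SR}_l$ lies in $\mathcal R_p$ for small enough $p$, by (2.3). Moreover, $\mathcal R\cap\mathcal B_\kappa\subseteq\mathcal R_p$ for $p=1/(1+2\kappa)$.

### 4.1 Upper bound

**Theorem 4.1** *Let $\bar\rho\in\mathcal C\subseteq\mathcal R_p$ and $a:=\ln(1/p)$. Then $N(\eta)\le452a^2/\eta$ for $0<\eta\le1$, and*
$$\Delta_K\le\frac{1+452\,a^2\ln(K+1)}{K+1}.$$

**Proof.** Normalize all loss functions by $l(-1)=-1$ and put $\Lambda:=1/p-1\ge2$. Membership of $\mathcal R_p$ means that $l(2)\le\Lambda$. So the slopes of $l$ on $[-1,1]$ lie in $[0,\Lambda]$.

Let $m>112a^2/\eta$ be an integer. Suppose that a list of length $n=4m$ has all its gaps above $\eta$, and put $Y_j:=X_j-\bar\rho(X_j)\in[-1,1]$. We derive a contradiction by comparing ranks, a standard device (see [1]).

*Step 1: a matrix of high rank.* For each $k$ there is an $l$ with $\mathrm{SR}_l\in\mathcal C$, with $\mathbb E[l(Y_j)]=0$ for $j\ne k$, and with $t:=\mathrm{SR}_l(Y_k)>\eta$. The variable $V:=Y_k-t=X_k-\mathrm{SR}_l(X_k)$ lies in $[-1,1]$, where convexity gives $l'_+(v)\ge(l(v)+1)/2$. Since $\mathbb E[l(V)]=0$,
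$$\mathbb E[l(Y_k)]\ge t\,\mathbb E[l'_+(V)]\ge t/2>\eta/2.$$
A convex combination $l_k$ of $l$ and the true loss function therefore satisfies $\mathbb E[l_k(Y_j)]=\frac\eta2\mathbb 1\{j=k\}$. Let $F_j(x):=P(Y_j>x)$, let $G_k:=l'_{k,+}$, and let $A_{jk}:=\int_{-1}^1F_jG_k\,dx=1+\mathbb E[l_k(Y_j)]$. Then
$$A=\mathbf 1\mathbf 1^T+\tfrac\eta2\,\mathrm{Id}.\tag{4.13}$$

*Step 2: an approximation of low rank.* Let $F$ and $G$ be the averages of the $F_j$ and of the $G_k$. By (4.13), $\int FG\le2$, and hence
$$\int_{-1}^1(F+1/\Lambda)(G+1)\,dx\le2+2+2+2/\Lambda\le7.$$
The functions $\ln(F+1/\Lambda)$ and $\ln(G+1)$ are monotone, and each ranges in an interval of length $a$. Cut $[-1,1]$ into at most $2m-1$ open intervals $Q$ on which both oscillate by at most $a/m$. Since $a/m\le1$,
$$\operatorname{osc}_QF\le\frac{2a}m\inf_Q(F+1/\Lambda),\qquad\operatorname{osc}_QG\le\frac{2a}m\inf_Q(G+1).$$

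The matrix $B_{jk}:=\sum_Q|Q|^{-1}\int_QF_j\int_QG_k$ has rank at most $2m-1$. A covariance is at most a quarter of the product of the two oscillations, so
$$|A_{jk}-B_{jk}|\le\frac14\sum_Q|Q|\operatorname{osc}_QF_j\,\operatorname{osc}_QG_k.$$
Oscillations add for functions that are monotone in the same direction. Summing over $j$ and $k$ gives
$$\sum_{j,k}|A_{jk}-B_{jk}|\le\frac{n^2}4\sum_Q|Q|\operatorname{osc}_QF\,\operatorname{osc}_QG\le\frac{7a^2n^2}{m^2}=112a^2.\tag{4.14}$$

*Step 3: comparison.* Let $\Pi$ be the orthogonal projection onto the kernel of $B-\mathbf 1\mathbf 1^T$, which has dimension at least $2m$. By (4.13), $(A-B)\Pi=\frac\eta2\Pi$. The entries of $\Pi$ are at most one in absolute value, so (4.14) yields
$$\eta m\le\operatorname{tr}\big((A-B)\Pi\big)\le112a^2.\tag{4.15}$$
This contradicts the choice of $m$.

Deleting members of a list cannot decrease the remaining gaps. Hence $N(\eta)<4(112a^2/\eta+1)\le452a^2/\eta$. Splitting the integral in (2.7) at $1/n$ gives $S_n\le1+452a^2\ln n$, and (2.6) finishes the proof. ∎

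**Remark 4.1** The bound depends on $p$ only through $\ln^2(1/p)$, so a crude tail answer is enough. It is also stable under imprecision. Suppose each loss has a fixed interval answer of length at most $w$ that contains its true risk. Then (4.13) acquires off-diagonal errors of size at most $\Lambda w$, which add at most $n^{3/2}\Lambda w$ to the right side of (4.15). With $m=\lceil225a^2/\eta\rceil$, the contradiction survives whenever $1\ge\eta\ge(241a\Lambda w)^{2/3}$. This gives $\Delta_K=O\big(a^2(\ln K)/K+(aw/p)^{2/3}\big)$.

### 4.2 Lower bound

The logarithm in Theorem 4.1 cannot be removed. If signed measures and non-convex functions were allowed, the Faber–Schauder system would give one unit of total gap for each dyadic scale. We transfer this system to probability measures and convex functions by means of the duplication formula for the second Bernoulli polynomial.

**Theorem 4.2** *Let $1<\beta<\kappa$, $\bar\rho=\mathrm{SR}_{l_\beta}$ and $\mathcal C\supseteq\mathcal R\cap\mathcal B_\kappa$. There is $c=c(\beta,\kappa)>0$ such that $\Delta_K\ge c(\ln K)/K$ for all $K\ge2$.*

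**Proof.** Fix $r\ge1$. The list will be indexed by the $2^r-1$ dyadic subintervals of $[0,1]$ of length at least $2^{1-r}$.

*Step 1: a diagonal matrix with positive weights.* Let $g$ be the $1$-periodic function equal to $t(1-t)-1/6$ on $[0,1]$. Then $|g|\le1/6$, $|g'|\le1$ and $g''=-2+2\sum_{i\in\mathbb Z}\delta_i$. One checks that $g(2t)=2g(t)+2g(t+1/2)$. Iterating this identity and using $-g(0)=2g(1/2)$, we get
$$-g(t)=\sum_{s=0}^{r-1}2^{-s}g(2^st+1/2)+2^{1-r}g(1/2),\qquad t\in2^{-r}\mathbb Z.\tag{4.16}$$

For an interval $I$, let $I_0,I_1,I_2$ be its left end, midpoint and right end. Let $(c_0,c_1,c_2):=(1,-2,1)$. Comparing second derivatives shows that, on $[0,1]$, the function $\sum_jc_jg(\cdot-I_j)$ is a constant plus the tent of height $|I|$ supported on $I$. If $J\ne I$ is dyadic, this tent is either affine on $J$ or zero at $J_0,J_1,J_2$. Hence
$$2|I|\,\mathbb 1\{I=J\}=-\sum_{i,j=0}^2c_ic_j\,g(J_i-I_j).\tag{4.17}$$

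Four terms on the right have coefficient $2$, four have coefficient $-1$, and one has coefficient $-4$. Apply (4.16) to the five negative terms. This gives a finite representation
$$2|I|\,\mathbb 1\{I=J\}=\sum_sw_s\,g(x_{J,s}-y_{I,s}),\tag{4.18}$$
where $x_{J,s},y_{I,s}\in[0,1]$ and the weights $w_s>0$ do not depend on $I$ or $J$. Since $\sum_{s\ge0}2^{-s/3}<5$, we have, uniformly in $r$,
$$\sum_sw_s^{1/3}\le4\cdot2^{1/3}+5(4+4^{1/3})\le33.$$

*Step 2: one region for each term.* Put $\lambda_s:=w_s^{1/3}/400$, so that $\sum_s3\lambda_s<1/4$. Choose disjoint intervals $[b_s-\lambda_s,b_s+2\lambda_s]$ in $[1/4,1/2]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$. Define
$$f_I(z):=\sum_s\lambda_s^2\,\chi\Big(\frac{z-b_s}{\lambda_s}\Big)\,g\Big(\frac{z-b_s}{\lambda_s}-y_{I,s}\Big),\qquad T^0_J:=\sum_s\lambda_s\,\delta_{b_s+\lambda_sx_{J,s}}.$$
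The summands of $f_I$ have disjoint supports and $g''\ge-2$. So there is an absolute constant $C_0$ such that $|f_I'|\le C_0$ and, in the sense of distributions, $f_I''\ge-C_0$. By (4.18),
$$\int f_I\,dT^0_J=\frac{2|I|}{400^3}\,\mathbb 1\{I=J\}.$$

*Step 3: losses and loss functions.* Let $q(z):=z(z-1/4)$. Then $q(1/8)=-1/64$, and $0\le q\le1/8$ on $[1/4,1/2]$. The measure
$$T_J:=\frac1{1+\beta}\Big(T_J^0+64\Big(\int q\,dT_J^0\Big)\delta_{1/8}\Big)$$
has mass at most $1/(1+\beta)$ and satisfies $\int q\,dT_J=0$. Let $Y_J:=Y_{T_J}$, so that $\bar\rho(Y_J)=0$.

With $\theta:=\frac12\min(\beta-1,\kappa-\beta)$, define $l_I(z):=z$ for $z\le0$ and
$$l_I(z):=\beta z+\theta\big(q(z)+f_I(z)/C_0\big),\qquad0\le z\le1/2,$$
and continue with slope $\kappa$ beyond $1/2$. On $[0,1/2]$ this function is convex, with slopes in $[1,\kappa]$. Thus $l_I\in\mathcal L$. Moreover $l_I(-1)=-1$ and $l_I(z)\le\kappa z$ for $z\ge0$, so $\mathrm{SR}_{l_I}\in\mathcal B_\kappa$ by (2.3).

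By (2.8),
$$\mathbb E[l_I(Y_J)]=c'|I|\,\mathbb 1\{I=J\},\qquad c':=\frac{2\theta}{400^3C_0(1+\beta)}.$$
Since $l_I$ is $\kappa$-Lipschitz, $\mathrm{gap}_I\ge c'|I|/\kappa$. The lengths $|I|$ sum to $r$, so $S_{2^r-1}\ge c'r/\kappa$. Lemma 2.1 completes the proof. ∎

In particular, the single tail question gives exactly the order $(\ln K)/K$ for this investor whenever $p<1/(1+2\beta)$.

## 5 Comparison with the law invariant and coherent models

We turn to the classes $\mathcal R_L$ and $\mathcal R_{CL}$ of [8]. Since $\Delta_K$ increases with $\mathcal C$, we prove lower bounds for the coherent class and upper bounds for the convex class.

Let $q_X:(0,1)\to\mathbb R$ be the non-increasing quantile function of $X$. Put $H_X(u):=\int_0^uq_X$ and $\mathrm{ES}_u(X):=H_X(u)/u$. Throughout, $U$ is uniform on $(0,1)$.

**Proposition 5.1** *Let $\bar\rho=\mathrm{SR}_{l_\beta}$ with $\beta>1$ and let $\mathcal C\supseteq\mathcal R_{CL}$. Then for every $K$,*
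$$\frac{\beta-1}{42e(\beta+1)}\le\Delta_K\le1.$$

**Proof.** For $j=1,\dots,n$ and small $\omega>0$, let
$$X_j:=\tfrac13\big(\mathbb 1\{U\le1/2\}+\mathbb 1\{U\le\omega^j\}+\mathbb 1\{U\le\omega^{2n+1-j}\}\big).$$
As $\omega\to0$, we have $\mathbb E[X_j]\to1/6$ and $\bar\rho(X_j)\to\beta/(3+3\beta)$. Furthermore,
$$\mathrm{ES}_{\omega^k}(X_j)\to\tfrac13\big(1+\mathbb 1\{j\le k\}\big),\qquad\mathrm{ES}_{\omega^{2n+1-k}}(X_j)\to\tfrac13\big(2+\mathbb 1\{j\ge k\}\big).$$
Put $\theta:=2(\beta-1)/(7(\beta+1))$ and
$$\varsigma_k:=(1-\theta)\mathbb E+\tfrac\theta2\big(\mathrm{ES}_{\omega^k}+\mathrm{ES}_{\omega^{2n+1-k}}\big).$$
Then $\varsigma_k(X_j)-\bar\rho(X_j)$ tends to $-\theta/12$ for $j\ne k$ and to $\theta/12$ for $j=k$. For small $\omega$, the measure $\max(\bar\rho,\varsigma_k)\in\mathcal R_{CL}$ agrees with $\bar\rho$ on all $X_j$ with $j\ne k$. Hence $S_n\ge n\theta/12$, and (2.6) applies. ∎

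**Proposition 5.2** *Let $\mathcal C$ be $\mathcal R_L\cap\mathcal B_\kappa$ or $\mathcal R_{CL}\cap\mathcal B_\kappa$.*

*(i) For every $\bar\rho\in\mathcal C$ and $K\ge2$, $\Delta_K\le C\kappa/\ln^2K$, where $C$ is absolute.*

*(ii) If $\bar\rho=\mathrm{SR}_{l_\beta}$ with $1<\beta<\kappa$, then $\Delta_K\ge c(\beta,\kappa)/\ln^2K$ for large $K$.*

**Proof.** Part (i). We use two known facts.

- Every law invariant convex risk measure respects the increasing convex order, that is, $H_X\le H_Y$ implies $\rho(X)\le\rho(Y)$. See [10, Corollary 4.65] and [14].
- A set of concave $1$-Lipschitz functions from $[0,1]$ to $[0,1]$ whose pairwise uniform distances exceed $s\in(0,1)$ has at most $\exp(C_1s^{-1/2})$ elements, with $C_1$ absolute [4].

Let $\rho\in\mathcal C$, let $X,Y$ take values in $[0,1]$, and suppose $\|H_X-H_Y\|_\infty\le s$, where $0<t:=\kappa s\le1$. Put
$$M:=1/t,\qquad Z:=M\,\mathbb 1\{U\le\varepsilon_\kappa(M)\},\qquad V:=(1-t)q_Y(U)+tZ+t.$$
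The summands of $V$ are comonotone, $\varepsilon_\kappa(M)\ge s$, and $H_X(u),H_Y(u)\le u$. Therefore
$$H_V(u)\ge H_Y(u)+\min(u,s)\ge H_X(u).$$
Since $\rho(Z)\le1$ and $\rho(Y)\ge0$, convexity gives
$$\rho(X)\le\rho(V)\le\rho(Y)+2\kappa s.\tag{5.19}$$

If $\|H_{X_j}-H_{X_k}\|_\infty\le s$ for some $j\ne k$, then (5.19), applied to $\rho$ and to $\bar\rho$, gives $\mathrm{gap}_k\le4\kappa s$. Hence $N(\eta)\le\exp(2C_1\sqrt{\kappa/\eta})$ for $\eta\le1$, while $N(\eta)=0$ for $\eta>1$. Take $\eta=16C_1^2\kappa/\ln^2n$ in (2.7) and apply (2.6).

Part (ii). We perturb a uniform loss and a distortion function by the same code word.

Bounding $U$ by an average of indicators and using subadditivity gives $\bar\rho(U)\le\int_0^1\phi_\beta$. Thus $1/2<\bar\rho(U)<\int_0^1\phi_\kappa$. Let $\phi^\theta(u):=(1-\theta)u+\theta\phi_\kappa(u)$. There is $\theta_0\in(0,1)$ with $\int_0^1\phi^{\theta_0}=\bar\rho(U)$.

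Fix a non-zero smooth $\psi$, supported in $(0,1)$, with $\int\psi=0$ and $|\psi|,|\psi'|,|\psi''|\le1$. Take $m$ and $\sigma_j$ from Lemma 2.2(i). Put $u_0:=(1-\bar\rho(U))/2$ and $h:=u_0/m$, and define
$$f_j(u):=h^2\sum_{i=1}^m(-1)^{\sigma_j(i)}\psi\Big(\frac{u-u_0}h-i+1\Big).$$
The function $1-u+f_j'(u)$ is non-increasing, so it is the quantile function of a loss $X_j$ in $[0,1]$. It differs from $1-u$ only on $[u_0,2u_0]$. There both functions are at least $\bar\rho(U)$ and have the same integral. Hence $\bar\rho(X_j)=\bar\rho(U)$.

The function $\phi_\kappa$ is strongly concave and exceeds $u$ on $[u_0,2u_0]$. So there is $\alpha>0$, independent of $m$, such that for all $\theta$ near $\theta_0$ the function $\phi^\theta+\alpha f_k$ is concave, increasing and at most $\phi_\kappa$. The distortion risk measure
$$\varsigma_k(X):=\int_0^1q_X\,(\phi^\theta+\alpha f_k)'\,du$$
then lies in $\mathcal R_{CL}\cap\mathcal B_\kappa$. Integration by parts gives
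$$\varsigma_k(X_j)=\int\phi^\theta-\int(\phi^\theta)''f_j+\alpha\int f_k+\alpha\int f_j'f_k'.$$

Each bump has integral zero. So the second term is $O(m^{-3})$ and the third vanishes. With $c_1:=\alpha u_0^3\int(\psi')^2$, the last term equals $c_1/m^2$ for $j=k$ and is at most $c_1/(2m^2)$ for $j\ne k$. Choose $\theta$ so that $\int\phi^\theta=\bar\rho(U)-3c_1/(4m^2)$. For large $n$, the measure $\max(\bar\rho,\varsigma_k)$ agrees with $\bar\rho$ on all $X_j$ with $j\ne k$ and shows that $\mathrm{gap}_k\ge c_1/(8m^2)$. Apply (2.6). ∎

**Proposition 5.3** *Let $\mathcal C=\mathcal R_{coh}$ and $\bar\rho=\mathrm{SR}_{l_\beta}$. Then*
$$\frac1{e(1+\beta)(K+1)}\le\Delta_K\le\frac1{K+1}.$$

**Proof.** As noted in [7], the risk of one non-constant loss determines the expectile. So a list has at most one non-zero gap, and $S_n\le1$. The list consisting of a single $\mathbb 1_A$ with $P(A)=1/2$ has gap $1/(1+\beta)$. Apply Lemma 2.1. ∎

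This completes the proof of Theorem 2.1.

## 6 Conclusion

We determined the learning curves of the preference robust models of [7, 8] for bounded losses and exact answers to random questions. Uniformly over pools, neither the shortfall hypothesis nor a linear tail bound gives a polynomial rate by itself. Together they give the rate $(\ln K)/K$, and for an SR the tail bound can be a single answer.

The lower bounds are worst-case statements. Their pools depend on $K$, and those of Theorem 3.1(ii) and Proposition 5.1 contain outcomes of very small probability. They do not conflict with the experiments of [7], which concern one data set and $K\le20$. We have not optimized the constants, and we do not claim that the factor $\ln^2(1/p)$ in Theorem 4.1 or the exponent $2/3$ in Remark 4.1 is best possible.

## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

Appending a constant loss changes no gap, so $S_n$ is non-decreasing.

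Let $n=K+1$. The quantity inside the expectation in (2.4) is $\mathrm{gap}_n$ for the random list $X_1,\dots,X_n$. By exchangeability its mean is $\frac1n\mathbf E\sum_k\mathrm{gap}_k\le S_n/n$.

Conversely, fix a list of length $n$ and draw its indices uniformly. Given that the last index drawn is $k$, it is absent from the first $K$ draws with probability $(1-1/n)^{n-1}\ge1/e$. In that event the overestimate is at least $\mathrm{gap}_k$. This proves (2.6).

Finally, the members of a list whose gaps exceed $t$ form a list whose gaps still exceed $t$. So there are at most $\min\{n,N(t)\}$ of them. Integrating over $t$ and using that $N$ is non-increasing gives (2.7). ∎

### A.2 Proof of Lemma 2.2

Part (i) is the Gilbert–Varshamov bound. By Hoeffding's inequality, at most $2^me^{-m/8}$ words lie within distance $m/4$ of a given word. A greedy choice therefore produces at least $e^{m/8}\ge n$ words.

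For part (ii), add to $T$ a mass $2\beta\int z\,dT$ at $-1/2$. The total mass is at most one, and we place the remainder at $0$. The atom at $-1/2$ contributes $-\beta\int z\,dT$ to $\mathbb E[l(Y_T)]$, which gives (2.8). ∎
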